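# State space models need log K / log p neurons to express K n-gram rules at precision p

Claude

*Autonomous unpublished manuscript*

**Abstract.** State space models (SSMs) are attractive because they carry only a small state from one word to the next. Nandakumar, Qu, Mi and Liu proved that a one-layer SSM with $K$ neurons can express any $n$-gram model with $K$ rules. Counting states suggests that $(\log K)/p$ neurons of $p$ bits might be enough. We show that the worst-case size of the state is $\Theta(\log K/\log p)$ neurons when $K\ge n^2$ and $\log^2n\le p\le\sqrt{n/\log K}$, and we determine it within a factor $O(\sqrt{\log n})$ at all higher precisions. On long contexts, the memorization capacity of $N$ recurrent neurons is therefore $p^{\Theta(N)}$, far below the number $2^{\Theta(Np)}$ of available states. A random diagonal recurrence attains the upper bound without knowledge of the language. The lower bound holds for every transition matrix and every readout, and also for diagonal selective layers. We further show that one linear layer needs $(\log n)^{1-o(1)}$ times the memory of an unrestricted recurrent model, and that a second layer removes this overhead for sentences of polynomial length.

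## 1 Introduction

A recurrent language model must fit everything it needs from the past into its hidden state. State space models update this state linearly, which allows parallel training. A basic question is how much memory this linearity costs, and $n$-gram models are the simplest language models for which to ask it.

Nandakumar et al. (2025) showed that a one-layer SSM with $K$ hidden neurons can express any $n$-gram model with $K$ rules. Their proof has two ingredients. A generic linear recurrence sends distinct contexts to distinct states, and a nilpotent transition matrix erases older words. They stress that constructions with unbounded precision do not explain practical models, and they ask for tight bounds on memorization capacity. Their argument, however, does not control how far apart the distinct states are.

We study this question for the recurrent state. Suppose that it has $N$ coordinates of $p$ bits each. The known constructions use $N=K$, or copy the whole context into $N=n-1$ coordinates. The standard lower bound is $Np=\Omega(\log K)$. An unrestricted recurrent model meets it, because it can store the index of the current rule and update that index from a table. The gap is exponential when contexts are long and few of them occur. This is the situation for high-order $n$-gram models built from a corpus (Liu et al., 2024), where $K$ is at most about the length of the corpus.

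We prove that the required number of neurons is

$$\min\left\{\frac{\log K}{\log p},\ \frac{\sqrt{n\log K}}{p}\right\},$$

up to a constant factor in the first term and a factor $O(\sqrt{\log n})$ in the second (Theorem 4.1). Our contributions are the following.

- We give a construction with $O(\log K)$ recurrent neurons of $O(\log n)$ bits. It tolerates rounding errors at every step, on sentences of any length. Its eigenvalues are random points close to the unit circle.
- We prove a matching lower bound, which is our main technical result. One language with $n\,p^{O(N)}$ rules defeats all SSMs with $N$ neurons and $p$ bits, once contexts have length of order $Np^2$. No stability or diagonalizability is assumed.
- We determine the total memory of a linear layer within a factor $O(\log\log n)$, and show that it exceeds the information-theoretic minimum by an unbounded factor.
- We show that the lower bound survives diagonal selectivity, while a second layer attains the counting bound.

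Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 states the results and explains the proofs. Section 5 discusses limitations and open questions. Appendix A contains the complete proofs.

## 2 Related work

**Neural networks and $n$-gram models.** Svete and Cotterell (2024) represent $n$-gram models by transformers, and Sarrof et al. (2024) represent star-free languages by selective SSMs. Nandakumar et al. (2025) treat a single time-invariant layer. We keep their recurrence and their requirement of agreement on the language. We allow a feedforward readout, so that the recurrent state is measured separately from the table of predictions.

**Memorization and separation.** The number of parameters needed to memorize data is well understood for feedforward networks (Yun et al., 2019; Vardi et al., 2022) and transformers (Kajitsuka and Sato, 2024). For recurrent states, the closest result is that of Orvieto et al. (2024). They show that a diagonal recurrence is lossless once its dimension reaches the linear dimension of the input set, which for $K$ contexts can be $\min(K,n-1)$. Ganguli and Sompolinsky (2010) and Charles et al. (2014) obtain smaller states for sparse signals. Boutaib (2024) studies expected distances between states of a random linear reservoir. Our bounds concern arbitrary sets of contexts and quantify the precision.

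**Lower bounds for SSMs.** The bounds of Jelassi et al. (2024) and Arora et al. (2024) count the information that a state must hold. For an $n$-gram model, such an argument cannot give more than $\log K$ bits. Zubić et al. (2026) prove depth lower bounds for function composition. They also show that width and precision are not interchangeable under exact step-preserving simulation. We find the exchange rate between the two for next-word prediction.

**Polynomials with restricted coefficients.** Our construction is an analogue over $\mathbb C$ of the fingerprints of Karp and Rabin (1987). A failure probability inversely proportional to the precision also appears in the identity test of Chen and Kao (2000). The second estimate in Proposition 4.5 uses the classical exponential integrability of subharmonic functions (Hörmander, 1990, §4.4), which we reprove in the form needed. Finding small $\{-1,0,1\}$-polynomials by the pigeonhole principle goes back to Bloch and Pólya (1932); see also Borwein and Erdélyi (1997) and Borwein et al. (1999). The new step here is a short list of such polynomials that serves all $N$-dimensional linear systems at once.

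## 3 Preliminaries on language modelling

Logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants, which may change between statements. We assume that $n$ exceeds an absolute constant.

### 3.1 $n$-gram language models

**Definition 3.1.** The *vocabulary* is $\mathcal W=\{1,\dots,d\}$, with $2\le d\le n$. A *language* $\mathcal L$ is a set of finite sequences of words, called *sentences*. A *prefix* is an initial segment $w=(w_1,\dots,w_t)$ of a sentence, possibly empty. Its *context* is

$$\gamma(w)=(w_t,w_{t-1},\dots,w_{t-n+2}),\qquad\text{where } w_i=0\text{ for }i\le0 .$$

Let $\mathcal P$ be the set of contexts of prefixes. An *$n$-gram model* is a function $f_{ng}$ from $\mathcal P$ to distributions on the words and an end marker. It has $|\mathcal P|$ *rules*. The *count-based* model of a finite language assigns to each context the empirical distribution of the symbols that follow it. ∎

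Unlike Nandakumar et al., we count the padded contexts at the start of a sentence and require correct predictions there. If all sentences have at least $n-1$ words, this increases the number of rules by a factor of at most $n$.

### 3.2 State space language models at finite precision

**Definition 3.2.** A *state space model* with $N$ neurons consists of a matrix $A\in\mathbb R^{N\times N}$, an embedding $B:\mathcal W\to\mathbb R^N$, and a *readout* $g$ from $\mathbb R^N$ to distributions. A *run* on $w$ is a sequence with $h_0=0$ and

$$\|h_t-Ah_{t-1}-B(w_t)\|_\infty\le1 .$$

The *exact state* is $H(w)=\sum_{j<t}A^jB(w_{t-j})$. ∎

The unit of measurement is the last binary place of the state, and a run may make a rounding error of one unit at each step. We call $A$ *diagonal* if it is a complex diagonal matrix, and count each complex coordinate as two neurons.

**Definition 3.3.** Fix $0<\epsilon\le1$. An SSM *expresses $f_{ng}$ with $p$ bits*, where $p\ge1$, if every run on every prefix $w=(w_1,\dots,w_t)$ satisfies

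$$\|h_t\|_\infty\le2^p,\qquad \|g(h_t)-f_{ng}(\gamma(w))\|_1<\epsilon .$$

Let $N^*(K,n,p)$ be the least $N\ge 1$ such that every $n$-gram model with at most $K$ rules is expressed with $p$ bits by some SSM with $N$ neurons. ∎

Our bounds do not depend on $d$ or $\epsilon$. The lower bounds use only the following consequence of the definition.

**Lemma 3.4.** If an SSM expresses $f_{ng}$ with $p$ bits, then $\|H(w)\|_\infty\le2^p$ for all prefixes. If two nonempty prefixes $x,y$ have predictions with disjoint supports, then $\|H(x)-H(y)\|_\infty>1$.

*Proof.* Exact states form a run, which gives the first claim. If the second fails, then $H(y)$ is the last state of a run on $x$ and of a run on $y$. The two predictions are then at distance less than $2\epsilon\le2$, a contradiction. ∎

The lower bounds therefore apply to exact arithmetic too. If the states are bounded by $\Lambda_1$, the readout is $\Lambda_2$-Lipschitz and $\epsilon\le1/2$, then after rescaling the lemma holds with $p=\log(\Lambda_1\Lambda_2)$.

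## 4 Main results

### 4.1 Statement: overview

**Theorem 4.1.** Let $n^2\le K\le2^{cn/\log n}$ and $p\ge\log^2n$. Then

$$c\min\left\{\frac{\log K}{\log p},\frac{\sqrt{n\log K}}{p}\right\}\ \le\ N^*(K,n,p)\ \le\ C\min\left\{\frac{\log K}{\log p},\frac{\sqrt{n\log n\log K}}{p}\right\}+C .$$

In particular, $N^*(K,n,p)=\Theta(\log K/\log p)$ when $p\le\sqrt{n/\log K}$. Moreover:

- The upper bound is attained by a random diagonal recurrence whose distribution depends only on $(K,n,p)$. For each $n$-gram model, it succeeds with probability at least $1-1/K$. The readout is a ReLU network of bounded depth with $O(NK)$ units, followed by a softmax.
- The lower bound holds already for $p\ge\log n$. It is witnessed by the count-based model of a language over two words, with sentences of length at most $n^2$.

Solving for $K$ gives the memorization capacity of the state.

**Corollary 4.2.** Suppose that $p\ge\log^2n$, $Np^2\le n$ and $p^N\ge n^C$. Then the largest $K$ with $N^*(K,n,p)\le N$ is $p^{\Theta(N)}$.

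The logarithm of the capacity is thus linear in the number of neurons and only logarithmic in the number of bits. Optimizing the division of memory between the two gives the cost of linearity.

**Corollary 4.3.** For $n^2\le K\le2^{n^{1/3}}$,

$$c\,\frac{\log K\,\log n}{\log\log n}\ \le\ \inf_{p\ge1}\ p\,N^*(K,n,p)\ \le\ C\log K\,\log n .$$

An unrestricted recurrent model needs only $\lceil\log K\rceil$ bits.

### 4.2 Proof: construction of the state space model

A nilpotent $N\times N$ matrix satisfies $A^N=0$, so it needs $N\ge n-1$ to see the whole context. We instead take eigenvalues at distance of order $p/n$ from the unit circle. Old words then fade at a rate matched to the precision.

Associate to a context $\gamma=(\gamma_0,\dots,\gamma_{n-2})$ the polynomial $\Phi_\gamma(z)=\sum_j\gamma_jz^j$. For $\gamma\ne\gamma'$, write

$$\Phi_\gamma-\Phi_{\gamma'}=z^jG_{\gamma,\gamma'},$$

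where $j$ is the first index at which they differ. Put $L=2\log n$. Each $G=G_{\gamma,\gamma'}$ satisfies

$$|G(0)|\ge1,\qquad |G(z)|\le2^L\quad\text{for }|z|\le1. \tag{1}$$

The first step is to show that separating these finitely many pairs suffices, although the state also contains words from before the context.

**Proposition 4.4.** Let $L\le u\le n/80$ and $\delta=12u/n$. Let $\lambda_1,\dots,\lambda_m$ satisfy $1-3\delta\le|\lambda_i|\le1-\delta$. Suppose that for all distinct $\gamma,\gamma'\in\mathcal P$, some $i$ has $|G_{\gamma,\gamma'}(\lambda_i)|\ge2^{-u}$. Then an SSM with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ expresses $f_{ng}$ with $80u$ bits. Its readout is a ReLU network of bounded depth with $O(m|\mathcal P|)$ units, followed by a softmax.

The second step is to show that random eigenvalues separate each pair.

**Proposition 4.5.** Let $G$ be a polynomial satisfying (1), let $0<\delta\le1/6$, and let $u>0$. Let $E$ be the event that $|G(\lambda_i)|<2^{-u}$ for all $1\le i\le m$.

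(a) If the $\lambda_i$ are independent and uniform on the circle $|z|=1-\delta$, then $\Pr(E)\le(L/u)^m$.

(b) Suppose that $m\le1/\delta$, and take $m$ equally spaced points on $|z|=1-2\delta$. If the $\lambda_i$ are independent and uniform in the discs of radius $\delta/4$ around these points, then

$$\Pr(E)\le\left(48\cdot2^{-m\delta u/(32L)}\right)^{m/2}.$$

The two parts give the two terms of the upper bound. Part (a) uses a ring initialization of the kind introduced by Orvieto et al. (2023).

### 4.3 Proof: on the memorization capacity of state space models

**Proposition 4.6.** There are absolute constants $C_1,C_2$ with the following property. Let $N,\ell$ be positive integers, and suppose that

$$p\ge\log\ell,\qquad 1\le b\le p,\qquad \ell\ge C_1Np^2/b,\qquad n\ge2\ell+2 .$$

Put $M=(C_24^b\ell/N)^N$. There is a language over two words, with sentences of length at most $n^2$, whose count-based model has at most $8nM$ rules and is not expressed with $p$ bits by any SSM with $N$ neurons.

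For $b=1$ and $\ell$ of order $Np^2$, the number of rules is $n\,p^{O(N)}$.

For one fixed SSM, the pigeonhole principle easily gives two strings with nearly equal states. The difficulty is that the language must be chosen before the SSM. Listing one pair for each possible $p$-bit spectrum would take $2^{\Theta(Np)}$ pairs and give only the counting bound.

We show that $O(\log p)$ bits of information per eigenvalue are enough. Replace each eigenvalue by a nearby point of a coarse net, and choose two strings whose difference polynomial nearly vanishes to order about $p$ at those points. The high order compensates for the coarse location. To keep errors from growing with $N$, we measure vanishing with Blaschke factors, which have modulus one on a circle. The Cayley–Hamilton theorem then transfers the estimate to the matrix $A$, without using its eigenvectors.

### 4.4 Extensions to selective and two-layer models

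A *selective* SSM replaces $A$ in Definition 3.2 by a matrix $A(w_t)$ that depends on the current word, as in Gu and Dao (2023). Its exact state is the last state of the run without errors, and Lemma 3.4 holds with the same proof.

**Theorem 4.7.**

(a) The lower bound in Theorem 4.1 holds for selective SSMs whose matrices $A(w)$ commute, and in particular for diagonal ones.

(b) For all integers $N\ge1$ and $p\ge2$, there are $n$ and an $n$-gram model with $(Np)^{O(N^4)}$ rules that is not expressed with $p$ bits by any selective SSM with $N$ neurons and operator norms $\|A(w)\|_2\le1$.

So even dense nonexpanding transitions fail, at fixed dimension, on a number of rules polynomial in $p$.

A *two-layer* SSM has two time-invariant recurrences, both subject to rounding. The input of the second is a function of the current word and the state of the first. The readout sees both states.

**Theorem 4.8.** Suppose that sentences have length at most $T$, and that $C\log(nT)\le p\le n$. Every $n$-gram model with $K$ rules is expressed with $p$ bits by a two-layer SSM with $O(1+(\log K)/p)$ neurons in total.

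This matches the counting bound. Together with Theorem 4.1, it gives an exponential gap in precision. For fixed $N$ and large $n$, there is a model with $n^{O(N)}$ rules on which one layer of $N$ neurons fails with $\sqrt n$ bits. Two layers with an absolute constant number of neurons express the same model with $O(N\log n)$ bits.

## 5 Discussion: limitations and further directions

**The remaining gaps.** Theorem 4.1 loses a factor $\sqrt{\log n}$ at high precision, and Corollary 4.3 loses a factor $\log\log n$. The first loss enters through the factor $L$ in Proposition 4.5, whose proof does not use integrality of the coefficients. We also do not know the correct exponent in Theorem 4.7(b).

**What is measured.** Our results concern the recurrent state. The table of predictions is stored in the readout, whose size is still at least linear in $K$ in our construction. Rounding is treated as an error that the model must tolerate. A model that uses a particular rounding rule as a nonlinear operation falls outside Definition 3.3.

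**Worst-case languages.** The hard language is designed against all spectra, and a given SSM may fail on only a few of its sentences. Our lower bound does not address average loss on a natural source. The constants are large, and we report no experiments.

**Training.** A random recurrence already attains the optimal order in the range where Theorem 4.1 is tight. Training $A$ therefore cannot improve the worst-case order there. Whether gradient descent finds a suitable readout efficiently is a separate question.

## 6 Conclusion

We determined how large the state of a one-layer SSM must be to express $n$-gram languages at finite precision. Logarithmically many neurons suffice, with random eigenvalues near the unit circle. On long contexts, however, capacity grows only polynomially with the number of bits per neuron. This limitation holds for every time-invariant or diagonal selective layer, and a second layer removes it on sentences of polynomial length.

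## Appendix A

### A.1 On the context window of the construction

**Proof of Proposition 4.4.** Let $s=n-1$ and $a=\lceil s/2\rceil$, so that $a\le n/2$ and $s-a\ge n/3$. We have $3\delta\le1/2$, and $4^{-x}\le1-x\le2^{-x}$ on $[0,1/2]$. Hence

$$|\lambda_i|^{s-a}\le2^{-4u},\qquad|\lambda_i|^{-a}\le2^{36u}. \tag{2}$$

Take $B(w)=2^{76u}w\cdot(1,\dots,1)\in\mathbb C^m$. The exact state at time $t$ is $2^{76u}Y_t$, where

$$Y_{t,i}=\sum_{j<t}w_{t-j}\lambda_i^j ,$$

and we set $Y_t=0$ for $t\le0$. Then $|Y_{t,i}|\le d/\delta\le2^u$. In any run, the accumulated rounding error in a complex coordinate is at most $\sqrt2/\delta\le2^u$. So every run is bounded by $2^{80u}$, and $y=2^{-76u}h_t$ satisfies

$$|y_i-Y_{t,i}|\le2^{-75u}. \tag{3}$$

*Recovering the last $a$ words.* For $\gamma'\in\mathcal P$, define

$$D(y,\gamma')=\max_i|\lambda_i|^{-a}\,|y_i-\Phi_{\gamma'}(\lambda_i)| .$$

For this step, assume only that $|y_i-Y_{t,i}|\le2^{-39u}$ for all $i$. Let $\gamma$ be the context at time $t$. Since $|Y_{t,i}-\Phi_\gamma(\lambda_i)|\le|\lambda_i|^s2^u$, the bounds (2) give

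$$D(y,\gamma)\le2^{1-3u}\le2^{-2u}.$$

If $\gamma'$ differs from $\gamma$ in one of its first $a$ entries, the hypothesis gives an $i$ with

$$|\Phi_\gamma(\lambda_i)-\Phi_{\gamma'}(\lambda_i)|\ge|\lambda_i|^a2^{-u}. \tag{4}$$

For such a $\gamma'$, we get $D(y,\gamma')\ge2^{-u}-2^{1-3u}\ge3\cdot2^{-2u}$. Thus $y$ determines the first $a$ entries of $\gamma$.

*Recovering the rest.* Knowing these entries, form

$$y_i'=\lambda_i^{-a}\Big(y_i-\sum_{j<a}w_{t-j}\lambda_i^j\Big).$$

By (2) and (3), $|y_i'-Y_{t-a,i}|\le2^{-39u}$. The previous step applies to $y'$ and gives the preceding $a$ words. This includes the case $t\le a$, because the zero context belongs to $\mathcal P$. Since $2a\ge s$, the whole context is determined.

*The ReLU network.* Let $\sigma$ be the ReLU function. For $\gamma'\in\mathcal P$, let $r_1,\dots,r_{2m}$ be the real and imaginary parts of the numbers $2^{2u}|\lambda_i|^{-a}(y_i-\Phi_{\gamma'}(\lambda_i))$. Set

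$$\tau_{\gamma'}=\sigma\Big(1-\sum_{j=1}^{2m}\big(\sigma(r_j-1)+\sigma(-r_j-1)\big)\Big).$$

This is nonnegative. It equals 1 when $D(y,\gamma')\le2^{-2u}$, and 0 when $D(y,\gamma')\ge3\cdot2^{-2u}$.

Group the contexts by their first $a$ entries, and compute $1-\sigma(1-\sum\tau_{\gamma'})$ for each group. The result is an exact one-hot encoding of the last $a$ words. The vector $y'$ is linear in $y$ and this encoding, so a second copy of the network encodes the preceding $a$ words.

One further unit per context takes the conjunction of its two halves, which gives a one-hot encoding of $\gamma$. A linear map sends this to the logits of a strictly positive distribution within $\epsilon$ of $f_{ng}(\gamma)$. The network has bounded depth and $O(m|\mathcal P|)$ units. ∎

### A.2 On separation by random eigenvalues

**Proof of Proposition 4.5.** Put $V=L-\log|G|$. By (1), $V\ge0$ on the unit disc and $V(0)\le L$. The inequality $|G(\lambda)|<2^{-u}$ implies $V(\lambda)>u$.

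Let $\mathcal M(z,\rho)$ be the mean of $V$ on the circle with centre $z$ and radius $\rho$. If $G=\alpha\prod_\zeta(z-\zeta)$, Jensen's formula states that

$$\mathcal M(z,\rho)=L-\log|\alpha|-\sum_\zeta\log\max(\rho,|z-\zeta|). \tag{5}$$

This is nonincreasing in $\rho$, so $\mathcal M(0,\rho)\le V(0)\le L$. Part (a) follows from Markov's inequality and independence.

For (b), consider the discs of radius $\delta$ around the $m$ points. They are disjoint, since distinct centres are at least $8/(3m)>2\delta$ apart. They lie in the annulus $1-3\delta\le|z|\le1-\delta$, over which the area integral of $V$ is at most $4\pi\delta L$. On at least half of the discs, the mean of $V$ is therefore at most

$$\mu=8L/(m\delta).$$

Fix such a disc, and change coordinates so that it becomes the unit disc. Formula (5) keeps its form. If the disc with centre $z$ and radius $\rho$ lies in the unit disc, monotonicity shows that $\mathcal M(z,\rho)$ is at most the mean of $V$ on that smaller disc. As $V\ge0$, this gives $\mathcal M(z,\rho)\le\mu/\rho^2$.

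Let $\zeta_1,\dots,\zeta_\nu$ be the zeros of modulus at most $1/2$. By (5),

$$\nu\le\mathcal M(0,\tfrac12)-\mathcal M(0,1)\le4\mu .$$

For $|z|\le1/4$, formula (5) also gives

$$V(z)=\mathcal M(z,\tfrac14)+S(z)\le16\mu+S(z),\qquad S(z)=\sum_{j=1}^\nu\log\max\Big(1,\frac1{4|z-\zeta_j|}\Big).$$

Let $z$ be uniform in $|z|\le1/4$. The expectation of $1/(4|z-\zeta|)$ is largest at $\zeta=0$, where it equals 2. If $\nu\ge1$, the inequality of arithmetic and geometric means yields

$$\mathbb E\,2^{S/(4\mu)}\le\mathbb E\,2^{S/\nu}\le3 .$$

If $\nu=0$, then $S=0$. In both cases $\mathbb E\,2^{V/(4\mu)}\le48$, and so $\Pr(V>u)\le48\cdot2^{-u/(4\mu)}$. Multiplying over these discs proves (b); the claim is trivial if this bound exceeds 1. ∎

### A.3 On the memorization capacity of state space models

**Proof of Proposition 4.6.** The hypotheses give $\ell\ge C_1Np$. We fix $C_2$ in Step 1 and then take $C_1$ sufficiently large.

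Put $R_1=1+1/\ell$, $R_2=1+2/\ell$ and $R=1+3/\ell$. Let $\mathcal H$ be the Hardy space of power series $F=\sum F_jz^j$ with

$$\|F\|^2=\sum_j|F_j|^2R^{2j}<\infty .$$

This norm is the root mean square of $F$ on $|z|=R$. By the Cauchy–Schwarz inequality,

$$\sum_j|F_j|\le\sqrt\ell\,\|F\|. \tag{6}$$

A polynomial of degree less than $\ell$ with coefficients in $[-1,1]$ has norm at most $e^3\sqrt\ell\le\ell$.

For $|\omega|<R$, the Blaschke factor

$$\beta_\omega(z)=\frac{R(z-\omega)}{R^2-\bar\omega z}$$

is analytic on $|z|\le R$ and has modulus 1 on $|z|=R$. For $|\lambda|<R$, it satisfies

$$|\beta_\omega(\lambda)|\le\frac{|\lambda-\omega|}{R-|\lambda|}. \tag{7}$$

If $\Theta$ is a product of $D$ such factors, multiplication by $\Theta$ is an isometry of $\mathcal H$. Its image consists of the functions vanishing at the zeros of $\Theta$, with multiplicity, and has codimension $D$.

*Step 1: a coarse net of spectra.* Divide the disc $|\lambda|\le R_2$ into the regions

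$$2^i/\ell\le R-|\lambda|<2^{i+1}/\ell,\qquad i\ge0 .$$

In each nonempty region, choose a maximal set of points with mutual distances at least $2^{-b}2^i/\ell$. Comparing areas shows that it has $O(4^b\ell/2^i)$ points. The union $\Omega$ of these sets has $O(4^b\ell)$ points. By (7),

$$\text{for every }|\lambda|\le R_2\text{ there is }\omega\in\Omega\text{ with }|\beta_\omega(\lambda)|\le2^{-b}. \tag{8}$$

The number of multisets of at most $N$ points of $\Omega$ is

$$\binom{|\Omega|+N}{N}\le\Big(\frac{e(|\Omega|+N)}{N}\Big)^N\le M$$

for a suitable absolute constant $C_2$.

*Step 2: one pair of strings for each multiset.* Let $k=\lceil5p/b\rceil\le6p/b$. For a multiset $\{\omega_1,\dots,\omega_r\}$ with $r\le N$, put

$$\Theta=\prod_{i=1}^r\beta_{\omega_i}^k .$$

Let $\Pi$ be the orthogonal projection onto $(\Theta\mathcal H)^\perp$. This space has real dimension at most $2Nk$.

Associate to $x\in\{1,2\}^\ell$ the polynomial $F_x=\sum_{j<\ell}(x_{\ell-j}-1)z^j$. The vectors $\Pi F_x$ lie in a ball of radius $\ell\le2^p$. The number of balls of radius $2^{-5p}$ needed to cover it is at most

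$$(1+2\ell\,2^{5p})^{2Nk}\le2^{84Np^2/b}\le2^{\ell/2}.$$

So one small ball contains $\Pi F_x$ for at least $2^{\ell/2}$ strings $x$. Any two of them, $x$ and $y$, satisfy

$$\|\Pi(F_x-F_y)\|\le2^{1-5p}. \tag{9}$$

We have $\log M\le N(\log C_2+3p)\le\ell/4$, and hence $2^{\ell/2}\ge2M+2$. We can therefore choose a pair $(x,y)$ satisfying (9) for each multiset in turn, so that all the chosen strings are distinct and differ from $1^\ell$ and $2\,1^{\ell-1}$. Here $1^j$ denotes the word 1 repeated $j$ times.

*Step 3: the language.* Let $T=\ell^2$. The language consists of the two sentences $1^{T+1}$ and $2\,1^T$, together with the sentences $x1$ and $y2$ for each chosen pair. It has at most $2nM+2n$ contexts.

The context of a chosen string contains padding, so it occurs only at the start of that string's own sentence. The count-based model thus predicts the word 1 after $x$ and the word 2 after $y$, each with probability one.

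Suppose that an SSM with $N$ neurons expresses this model with $p$ bits. We will find a chosen pair with $\|H(x)-H(y)\|_\infty\le1$, contradicting Lemma 3.4.

Put $v=B(2)-B(1)$. For $0\le j\le T$, we have $A^jv=H(2\,1^j)-H(1^{j+1})$, so $\|A^jv\|_\infty\le2^{p+1}$. For a power series $F$, define

$$[F]=\sum_{j=0}^TF_jA^jv .$$

Then $H(x)-H(y)=[F_x-F_y]$. By (6), every $F\in\mathcal H$ satisfies

$$\|[F]\|_\infty\le2^{p+1}\sqrt\ell\,\|F\|. \tag{10}$$

*Step 4: moving the zeros to the true eigenvalues.* List the eigenvalues of $A$ with algebraic multiplicity, so that $\lambda_1,\dots,\lambda_r$ are those of modulus at most $R_2$. Choose $\omega_1,\dots,\omega_r$ for them by (8). Let $\Theta$, $\Pi$ and $(x,y)$ belong to this multiset. The orthogonal decomposition of $F_x-F_y$ has the form

$$F_x-F_y=\Theta Q+P,\qquad\|Q\|\le\ell,\quad\|P\|\le2^{1-5p}.$$

Define

$$\widetilde\Theta=\prod_{i=1}^r\big(\beta_{\omega_i}^k-\beta_{\omega_i}(\lambda_i)^k\big).$$

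The $i$-th factor vanishes at $\lambda_i$, and each subtracted constant has modulus at most $2^{-bk}\le2^{-5p}$. On $|z|=R$, it follows that

$$|\Theta-\widetilde\Theta|\le(1+2^{-5p})^N-1\le2N2^{-5p},\qquad|\widetilde\Theta|\le2 .$$

Consequently,

$$\|F_x-F_y-\widetilde\Theta Q\|\le(2N\ell+2)2^{-5p}\le\ell^22^{-5p}\le2^{-3p}.$$

By (10),

$$\big\|H(x)-H(y)-[\widetilde\Theta Q]\big\|_\infty\le2^{1-3p/2}\le\tfrac12. \tag{11}$$

*Step 5: applying Cayley–Hamilton.* Put

$$\chi(z)=\prod_{i\le r}(z-\lambda_i)\prod_{i>r}(1-z/\lambda_i).$$

This is a scalar multiple of the characteristic polynomial, so $\chi(A)=0$. The absolute values of its coefficients sum to at most $3^N$. Therefore $[z^j\chi]=0$ for $j\le T-N$, and $\|[z^j\chi]\|_\infty\le3^N2^{p+1}$ for all $j$.

Let $Z=\widetilde\Theta Q/\chi$. We bound its coefficients by dividing in two stages.

First, $\widetilde\Theta/\prod_{i\le r}(z-\lambda_i)$ is analytic on $|z|\le R$. On the boundary circle, each $|z-\lambda_i|$ with $i\le r$ is at least $1/\ell$. So $\widetilde\Theta Q/\prod_{i\le r}(z-\lambda_i)$ lies in $\mathcal H$ and has norm at most $2\ell^{r+1}$. Its root mean square on the smaller circle $|z|=R_1$ is no larger.

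Second, for $i>r$ and $|z|\le R_1$, we have $|1-z/\lambda_i|\ge1-R_1/R_2=1/(\ell+2)$. Hence $Z$ is analytic on $|z|\le R_1$, with root mean square at most $(2\ell)^{N+1}$ on the boundary. It follows that

$$|Z_j|\le(2\ell)^{N+1}R_1^{-j}.$$

Now

$$[\widetilde\Theta Q]=[\chi Z]=\sum_{T-N<j\le T}Z_j\,[z^j\chi].$$

Using $R_1^\ell\ge2$ and $T-N\ge\ell(\ell-1)$, we obtain

$$\|[\widetilde\Theta Q]\|_\infty\le N\,3^N2^{p+1}(2\ell)^{N+1}2^{1-\ell}\le2^{9Np+1-\ell}\le\tfrac12 .$$

Together with (11), this gives $\|H(x)-H(y)\|_\infty\le1$, the required contradiction. ∎

### A.4 Proof of the main results

Write $\kappa=\log K$. Adding unused neurons or increasing $p$ preserves Definition 3.3.

**Proof of Theorem 4.1, lower bound.** Assume that $p\ge\log n$, and let $N$ be an integer with

$$1\le N\le c\min\{\kappa/\log p,\ \sqrt{n\kappa}/p\},$$

where $c$ is small. If there is no such integer, there is nothing to prove. Set

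$$b=\max(1,\,3C_1Np^2/n),\qquad\ell=\lceil C_1Np^2/b\rceil .$$

Since $Np\le cn$, we have $b\le p$. Also $\ell\le n/3+1$, so Proposition 4.6 applies. As $\ell/N\le2C_1p^2$,

$$\log M\le C\big(N\log p+N^2p^2/n\big)\le\kappa/3 .$$

The assumption $K\ge n^2$ gives $8n\le K^{2/3}$. The hard model therefore has at most $K$ rules, and $N^*(K,n,p)>N$. ∎

**Proof of Theorem 4.1, upper bound.** For now, assume only that $p\ge160L$. Put $u=\min(p,n)/80$ and $\delta=12u/n$, so that $u\ge2L$ and $\delta\le1/6$. There are fewer than $K^2$ pairs of contexts. By Proposition 4.4 and a union bound, it suffices to make $\Pr(E)\le K^{-3}$ in Proposition 4.5.

Part (a) achieves this with

$$m=\lceil3\kappa/\log(u/L)\rceil\le3\kappa+1. \tag{12}$$

If $\log^2n\le p\le n$, then $u/L\ge p^{1/3}$, so $m\le9\kappa/\log p+1$. This is the first term of the bound.

For the second term, let $m_0=6\sqrt{\kappa Ln}/u$. If $m_0>\kappa$, then (12) already gives $m\le3m_0+1$. Otherwise take $m=\lceil m_0\rceil$. With a small enough constant in the hypothesis on $K$, we have $\sqrt{\kappa Ln}\le n/100$. Since $n/u\ge80$, this gives $m\le n/(12u)=1/\delta$. Moreover,

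$$\frac{m\delta u}{32L}\ge\frac{13\kappa}{m_0}\ge13 .$$

Since $48\le2^6$, part (b) yields $\Pr(E)\le(2^{-7\kappa/m_0})^{m/2}\le K^{-3}$.

In either case $2m\le6m_0+2$. This is $O(1+\sqrt{n\kappa\log n}/p)$ when $p\le n$, and $O(1)$ when $p>n$. ∎

**Proof of Corollary 4.2.** Take $K$ to be $p^{\alpha N}$, rounded to an integer, for a constant $\alpha>0$. The hypotheses put $K$ in the range of Theorem 4.1, provided that the constant $C$ in the corollary is large enough. Since $n\ge Np^2$, the lower bound in the theorem is $\Omega(\min(\alpha,\sqrt\alpha)N)$, which exceeds $N$ for large $\alpha$. The upper bound is $O(\alpha N+1)$. This is at most $N$ for small $\alpha$, because $p\le n$ and $p^N\ge n^C$ force $N\ge C$. ∎

For Corollary 4.3, we must also exclude very low precision.

**Lemma A.1.** If $K\ge n^2$, then $4^pN^*(K,n,p)\ge n/16$.

*Proof.* Let $q$ be a power of two with $n/4\le q\le n/2$, and take a Hadamard matrix of order $q$. Each row is the difference of two strings in $\{1,2\}^q$. Form a language from the reversals of these $2q$ strings, together with $1^q$ and $2\,1^{q-1}$. It has at most $2q^2+2q+1\le n^2$ contexts. Let $f_{ng}$ predict the word 1 after $1^{j+1}$ and the word 2 after $2\,1^j$, for $0\le j<q$, and define it arbitrarily elsewhere.

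Suppose that an SSM with $N$ neurons expresses this model, and put $v=B(2)-B(1)$. By Lemma 3.4, $\|A^jv\|_\infty>1$ for all $j<q$. So for some coordinate $i$, the vector $((A^jv)_i)_{j<q}$ has squared length at least $q/N$. By orthogonality of the rows, its inner product with some row has modulus at least $\sqrt{q/N}$. This inner product is a coordinate of the difference of two exact states, so its modulus is at most $2^{p+1}$. Hence $4^{p+1}N\ge q\ge n/4$. ∎

**Proof of Corollary 4.3.** For the upper bound, take $p=160L$ in (12).

For the lower bound, first suppose that $p\le\frac14\log n$. Lemma A.1 gives $N^*\ge\sqrt n/16\ge\kappa\log n$. Otherwise, let $p'=\max(p,\log n)\le4p$. The lower bound of Theorem 4.1 gives

$$p\,N^*(K,n,p)\ge\tfrac14p'N^*(K,n,p')\ge\tfrac c4\min\Big\{\frac{\kappa p'}{\log p'},\ \sqrt{n\kappa}\Big\}.$$

Both terms are $\Omega(\kappa\log n/\log\log n)$, since $p'\ge\log n$ and $\kappa\le n^{1/3}$. ∎

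### A.5 Extensions to selective and two-layer models

**Proof of Theorem 4.7(a).** In the language of Proposition 4.6, replace each word 1 by the block $12$ and each word 2 by the block $21$. Leave unchanged the final word of each sentence $x1$ or $y2$. Since $n\ge2\ell+2$, the contexts of the encoded strings still contain padding, so their predictions are as before. There are at most $2nM+2n+4\le8nM$ contexts.

Both blocks act on exact states by affine maps with the same linear part $A(1)A(2)$. The exact states at even times therefore follow a time-invariant recurrence of dimension $N$. Steps 3–5 use only this recurrence and the bound $2^p$ on its exact states, so they again contradict Lemma 3.4. The choice of parameters in A.4 is unchanged. ∎

**Proof of Theorem 4.7(b).** Let $C_3$ be a large integer, and put

$$\ell=(Np)^{C_3N^2},\qquad k=p+\lceil\log(N\ell)\rceil+10 .$$

Give the pair $\theta=(A(1),A(2))$ the larger of its two operator norms. For $x\in\{1,2\}^\ell$, the exact state is $W_x(\theta)\,\mathbf b$. Here $\mathbf b\in\mathbb R^{2N}$ lists $B(1)$ and $B(2)$, and $W_x$ is an $N\times2N$ matrix of polynomials in the $2N^2$ entries of $\theta$. It is a sum of $\ell$ terms, each containing fewer than $\ell$ transition matrices. Hence $\|W_x(\theta)\|_2\le3\ell$ for all complex $\theta$ of norm at most $1+1/\ell$.

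Cover the real unit ball of parameters by at most $(5\ell)^{2N^2}$ balls of radius $1/(2\ell)$ with centres in the unit ball, and fix one of them. By Cauchy's estimate, the Taylor term of degree $j$ of $W_x$ at its centre has norm at most $3\ell\,2^{-j}$ on the ball. The Taylor polynomial of degree less than $k$ thus has supremum norm at most $6\ell$ there, and approximates $W_x$ within $6\ell\,2^{-k}$.

These polynomials lie in a real vector space of dimension $D\le2N^2k^{2N^2}$. In the supremum norm, they can be covered by $2^{(k+2)D}$ balls of radius $6\ell\,2^{-k}$. Since $k\le2C_3(Np)^3$, we have $(k+2)D\le\ell/2$ for large $C_3$. So there are at least $2^{\ell/2}$ strings, any two of which satisfy

$$\|W_x-W_y\|_2\le24\ell\,2^{-k}$$

throughout the parameter ball.

Choose disjoint pairs $(x,y)$ of this kind, one for each parameter ball. Take the count-based model of the sentences $x1$ and $y2$ and the one-word sentences $1$ and $2$, with $n=\ell+2$. It has $(Np)^{O(N^4)}$ rules. If a selective SSM expresses it, the one-word sentences give $\|\mathbf b\|_2\le\sqrt{2N}\,2^p$. The pair belonging to a ball that contains $\theta$ then satisfies

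$$\|H(x)-H(y)\|_\infty\le24\ell\,2^{-k}\sqrt{2N}\,2^p\le1,$$

contradicting Lemma 3.4. ∎

**Proof of Theorem 4.8.** The first layer has one neuron, with recurrence $h_t=h_{t-1}+4T$. Every run is within $T$ of $4Tt$ at time $t\le T$. It therefore determines $t$, and it is bounded by $5T^2\le2^p$.

Let $u=p/80$, $\delta=12u/n$ and $r=1-\delta$, and define $s$ and $a$ as in A.1. Choose independent uniform vectors $\xi(t,w)\in[0,1]^m$ for $1\le t\le T$ and $w\in\mathcal W$, and put $\xi(t,0)=0$ for all $t$. The second layer has transition matrix $rI_m$ and input $2^{76u}\xi(t,w_t)$. For a context $\gamma$ occurring at time $t$, define

$$\Phi_{t,\gamma}=\sum_{j<s}r^j\,\xi(t-j,\gamma_j).$$

Suppose that two contexts occurring at time $t$ differ at an index $j<a$. Condition on all the random vectors except $\xi(t-j,\gamma_j)$. The coordinates of $\Phi_{t,\gamma}-\Phi_{t,\gamma'}$ are then independent and uniform on intervals of length $r^j\ge r^a$. The probability that they all have modulus below $r^a2^{-u}$ is at most $2^{-(u-1)m}$.

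There are at most $TK^2$ triples $(t,\gamma,\gamma')$. For some $m=O(1+(\log K)/p)$, a union bound gives a choice of the vectors for which the analogue of (4) always holds.

The bounds (2) and (3), the bound on the state, and the bound on the contribution of older words hold as in A.1. The readout obtains $t$ from the first layer and recovers the last $a$ words by comparison with the vectors $\Phi_{t,\gamma}$. If $t\le a$, the remaining entries of the context are padding. Otherwise it subtracts the contribution of these words, divides by $r^a$, and compares with the vectors $\Phi_{t-a,\gamma}$. This determines the context, and hence the prediction. ∎
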